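# Critical Tails for Cost-Stable Codes under Marginal Constraints

Claude

*Autonomous unpublished manuscript*

We study the code length game in which the $k$-dimensional marginals of $d$ non-negative integer variables are prescribed, $2\le k<d$. If the variables have tails below $\exp(-An^k)$ with $A$ large enough, the optimal code is cost-stable and product form identifies the maximum entropy distribution. The exponent $k$ is sharp. For some $a>0$, any one-dimensional distributions of finite entropy whose point probabilities are at least a positive constant times $\exp(-an^k)$ extend to $k$-dimensional marginals for which both conclusions fail. These marginals are shared by a continuum of strictly positive distributions of product form.

## INTRODUCTION OF MARGINAL MODELS

Let $V$ be a finite set of *variables*, put $\mathbf N=\{0,1,2,\dots\}$ and take $I=\mathbf N^V$ as state space. Elements of $\mathbf N$ are called *letters*. For $S\subseteq V$ we write $x_S$ for the restriction of $x\in I$ to $S$, and $w_S$ for the $S$-marginal of a summable function $w$ on $I$. We put $\langle\varphi,w\rangle=\sum\varphi(x)w(x)$. The code *adapted* to a distribution $\nu$ is $\kappa=-\log\nu$. With $H$ for entropy and $D$ for divergence,

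$$\langle\kappa,\mu\rangle=H(\mu)+D(\mu\,\|\,\nu).\tag{1}$$

Let $\Gamma$ be a family of $r$ non-empty sets with union $V$. A *$\Gamma$-model* is a set

$$C=\{\mu\mid \mu_S=(\mu_0)_S\text{ for all }S\in\Gamma\}$$

of distributions, where $\mu_0$ is a distribution of finite entropy. Its members have common one-dimensional marginals $p_v$, and its *tail* is

$$\tau(n)=\sum_{v\in V}p_v(\{n,n+1,\dots\}).$$

The set $C$ is convex and compact. Entropy is upper semi-continuous on $C$, since there $H(\mu)=\sum H(p_v)-D(\mu\,\|\bigotimes p_v)$. It therefore attains its maximum $H_{\max}(C)$, at the *canonical distribution* $\mu_C$.

In Topsøe's absolute game, an observer selects a code $\kappa$, nature selects $\mu\in C$, and the observer pays $\langle\kappa,\mu\rangle$. By Theorems 1–3 of [12], the code $\kappa_C$ adapted to $\mu_C$ is the observer's only optimal strategy, and

$$\langle\kappa_C,\mu\rangle=H(\mu)+D(\mu\,\|\,\mu_C)\le H_{\max}(C);\quad\mu\in C.\tag{2}$$

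The same holds for every non-empty closed convex subset of $C$.

A code is *cost-stable* if its cost is finite and constant on $C$. For $\kappa_C$ this means equality in (2), which is the Pythagorean identity. By (1), a member of $C$ with a cost-stable code is canonical.

When a mean energy is prescribed, the codes of the exponential family are cost-stable, and Topsøe proposed to describe that family by this property. For a $\Gamma$-model the exponential family consists of the distributions of *product form*,

$$\nu(x)=\prod_{S\in\Gamma}g_S(x_S),\qquad 0\le g_S<\infty .$$

On finite alphabets, $\kappa_C$ is cost-stable and a member of $C$ of product form is canonical, cf. Birch [2], Good [6] and Csiszár [3]. For finitely many constraints on a general space, see [4]. We ask how light the tail must be for the finite theory to remain valid.

Let $\Gamma$ consist of all $k$-subsets of $V$, where $2\le k<|V|$. Theorems 1 and 3 show that the critical order of $\log(1/\tau(n))$ is $n^k$. Thus Gaussian tails are critical for pairwise marginals. In particular, *there is a continuum of strictly positive distributions $f(x,y)g(y,z)h(x,z)$ on $\mathbf N^3$ which have the same three pairwise marginals and under which each variable is Poisson with mean 1.*

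It is known that infinitely many constraints can cause trouble. Csiszár [3] has a linear family without the Pythagorean identity. Simons [11] showed that the expectation of a sum of three variables is not determined by their distributions. Gladkov, Kolesnikov and Zimin [5] have a transport problem on $\mathbf N^3$, with given pairwise marginals, which has no integrable dual solution. Closest to our subject is Petrache [9], who found a geometrically decreasing table with vanishing one-dimensional marginals whose support carries no non-zero finite table of that kind. He confines the problem to this support by an infinite cost. In the absolute game the marginals alone must do so, and ours will be strictly positive. To our knowledge, neither the critical tails nor the Poisson example has appeared before.

## LIGHT TAILS

A *move* is a finitely supported real function $w$ on $I$ with $w_S=0$ for all $S\in\Gamma$. A distribution $\nu$ with adapted code $\kappa$ is *balanced* if $\langle\kappa,w\rangle=0$ for every move $w$ which vanishes outside the support of $\nu$.

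**Lemma 1.** Let $C$ be a $\Gamma$-model.

(i) If $\nu\in C$ has product form, then $\nu$ is balanced and $\mu\ll\nu$ for all $\mu\in C$.

(ii) A strictly positive balanced distribution has product form.

(iii) Let $C'\subseteq C$ be non-empty, closed and convex, and let it contain every distribution which differs from one of its members by a move. Then its canonical distribution $\nu$ is balanced, and $\mu\ll\nu$ for all $\mu\in C'$.

Proof. (i): For a move within the support, $\langle\kappa,w\rangle=-\sum_S\langle\log g_S,w_S\rangle=0$. If $\nu(x)=0$, then $g_S(x_S)=0$ for some $S$. Hence $\nu_S(x_S)=0$, and every $\mu\in C$ vanishes at $x$.

(ii): On finitely supported functions, the functional $w\mapsto\langle\kappa,w\rangle$ vanishes on the kernel of $w\mapsto(w_S)_{S\in\Gamma}$. It can therefore be written as $\sum_S\langle\varphi_S,w_S\rangle$ with real functions $\varphi_S$. Point masses give $\kappa(x)=\sum\varphi_S(x_S)$.

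(iii): Absolute continuity follows from (2). For a move $w$ within the support, $\nu+tw\in C'$ when $|t|$ is small. The derivative of $H(\nu+tw)$ at $t=0$ is $\langle\kappa,w\rangle$, and it must vanish. □

The condition of this section is

$$|S|\le k\ \text{ for all }S\in\Gamma,\qquad\liminf_{n\to\infty}\ r^{rn^k/2}\,\tau(n)=0.\tag{3}$$

Its second part holds if $\tau(n)=O(e^{-An^k})$ with $A>\frac r2\log r$.

**Lemma 2.** Assume (3), and let $\zeta=\mu-\nu$ with $\mu,\nu\in C$. Then $\zeta$ is the pointwise limit of moves $w_j$ such that $w_j(x)$ lies between $0$ and $\zeta(x)$ for every $x$.

Proof. Fix $n$. Form a matrix $M$ with a column for each $x\in\{0,\dots,n-1\}^V$ with $\zeta(x)\ne0$, and a row for each pair $(S,y)$ with $S\in\Gamma$ and $y\in\{0,\dots,n-1\}^S$. Column $x$ has the entry $\operatorname{sign}\zeta(x)$ in the $r$ rows $(S,x_S)$, and zeros elsewhere. There are at most $rn^k$ rows. By Hadamard's inequality, every minor is an integer of modulus at most $r^{rn^k/2}$.

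Let $z$ be the vector of the values $|\zeta(x)|$ on the columns, and put $b=Mz$. Since the $\Gamma$-marginals of $\zeta$ vanish, $\|b\|_1\le2r\tau(n)$. The decomposition theorem for polyhedra [10] gives $z=z'+h$, where $z'$ is a convex combination of vertices of $\{y\ge0\mid My=b\}$, and where $h\ge0$ and $Mh=0$.

The non-zero coordinates of a vertex solve a non-singular square subsystem. Cramer's rule thus gives

$$0\le z'(x)\le2r\cdot r^{rn^k/2}\,\tau(n).$$

Now $h\cdot\operatorname{sign}\zeta$ is a move lying between $0$ and $\zeta$, and on $\{0,\dots,n-1\}^V$ it differs from $\zeta$ by at most this bound. Let $n\to\infty$ along a sequence provided by (3). □

By Fatou's lemma and the inequalities $w_j^\pm\le\zeta^\pm$, these moves satisfy

$$\langle\varphi,w_j^\pm\rangle\to\langle\varphi,\zeta^\pm\rangle\quad\text{for every }\varphi\ge0.\tag{4}$$

**Theorem 1.** Let $C$ be a $\Gamma$-model satisfying (3). Then $\kappa_C$ is cost-stable, and no member of $C$ other than $\mu_C$ has product form. If $C$ has a strictly positive member, then $\mu_C$ does have product form.

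Proof. Let $\nu$ be either $\mu_C$ or a member of $C$ of product form, and let $\kappa$ be its code. Take $\mu\in C$ and put $\zeta=\mu-\nu$. By Lemma 1, $\nu$ is balanced and $\zeta$ vanishes outside its support. Hence $\langle\kappa,w_j^+\rangle=\langle\kappa,w_j^-\rangle$ for the moves of Lemma 2, and (4) gives $\langle\kappa,\zeta^+\rangle=\langle\kappa,\zeta^-\rangle$. Adding $\langle\kappa,\min(\mu,\nu)\rangle$ to both sides, we obtain $\langle\kappa,\mu\rangle=H(\nu)$.

So $\kappa$ is cost-stable and $\nu=\mu_C$. The last assertion follows from Lemma 1, (ii) and (iii). □

The argument also applies to the relative game, with no condition on the reference distribution.

**Theorem 2.** Let $C$ be a $\Gamma$-model satisfying (3), let $\eta$ be a distribution, and let $\nu\in C$ have $D(\nu\,\|\,\eta)<\infty$. Assume that $\nu$ either minimizes $D(\cdot\,\|\,\eta)$ on $C$ or has the form $\eta\prod g_S$. Then

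$$D(\mu\,\|\,\eta)=D(\mu\,\|\,\nu)+D(\nu\,\|\,\eta)$$

for every $\mu\in C$ with $D(\mu\,\|\,\eta)<\infty$.

Proof. We have $\mu\ll\nu$. For a minimizer this follows from Theorem 8 of [12], which gives the stated relation with "$\ge$". In the other case it follows as in Lemma 1. Also as in Lemma 1, $\Delta=\log(\nu/\eta)$ is orthogonal to the moves within the support of $\nu$. With $\zeta=\mu-\nu$, (4) yields

$$\langle\Delta^+,\zeta^+\rangle+\langle\Delta^-,\zeta^-\rangle=\langle\Delta^-,\zeta^+\rangle+\langle\Delta^+,\zeta^-\rangle .$$

The left side is finite, because $\Delta$ is $\nu$-integrable and

$$\langle\Delta^+,\mu\rangle\le D(\mu\,\|\,\eta)+\log\langle e^{\Delta^+},\eta\rangle\le D(\mu\,\|\,\eta)+\log2.$$

Hence $\langle\Delta,\mu\rangle=\langle\Delta,\nu\rangle=D(\nu\,\|\,\eta)$, which is the assertion. □

## A SPECIAL TABLE

Fix $k\ge2$. We construct a summable function $u$ on $\mathbf N^{k+1}$ with vanishing $k$-dimensional marginals and with tails $O(e^{-an^k})$. Under suitable marginal constraints, nature will have almost no freedom on the support of $u$ except to add a multiple of $u$.

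We first build a simplicial complex along which mass is halved repeatedly, and then fold it so that it uses few letters. Newman [8] used the same two steps, with a random folding, to obtain prescribed torsion in complexes with few vertices. The order $\exp(n^k)$ for such torsion, with its upper bound by Hadamard's inequality, goes back to Kalai [7]. Our folding must also keep nature away from the new points that it creates. It is therefore arithmetic, and we exclude these points by a quadratic function, a device found in [5, Remark 2.10].

The $k$-simplices of a $k$-dimensional complex will be called *chambers*, and the $(k-1)$-simplices *ridges*.

**Lemma 3.** There exist a pure $k$-dimensional simplicial complex, a function $u$ on its chambers and a number $q$ with the following properties.

(i) The vertices have colours $0,\dots,k$, and each chamber has one vertex of each colour. Pairwise adjacent vertices span a simplex.

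(ii) Vertices and chambers have *levels* $0,1,2,\dots$. Each level has at most $q$ vertices and at most $q$ chambers. The vertices of a chamber of level $i$ have level $i$ or $i-1$.

(iii) On level $i$ we have $|u|=2^{-i}$, and both signs occur. The sum of $u$ over the chambers containing any given ridge is $0$.

(iv) Each ridge lies either in exactly two chambers, of equal level, or in exactly three, of levels $i,i+1,i+1$. The chambers of each level are connected through ridges of the first kind. Ridges of the second kind occur for every $i$.

Proof. Subdivide the boundary of a $(k+1)$-simplex until it has three $k$-simplices $\sigma_1,\sigma_2,\sigma_3$ at mutual edge distance at least 3. Orient this sphere and remove the interiors of the three simplices. As $k\ge2$, what remains is a connected manifold with boundary. Let $G_1,G_2,\dots$ be copies of it, and let $G_0$ be one oriented $k$-simplex. Denote by $z_i$ the sum of the oriented $k$-simplices of $G_i$.

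Glue both of the boundary components $\partial\sigma_1,\partial\sigma_2$ of $G_{i+1}$ to the component $\partial\sigma_3$ of $G_i$ (to $\partial G_0$ if $i=0$). Use simplicial isomorphisms which reverse the boundary orientations. The distance condition ensures that the result is a simplicial complex. On the seam, the boundary of $z_{i+1}$ is $-2$ times that of $z_i$. Hence $\sum2^{-i}z_i$ has boundary zero.

Pass to the barycentric subdivision, and colour each vertex by the dimension of the simplex it represents. The new simplices are the chains under inclusion, which gives (i). A chamber has level $i$ if it lies in $G_i$, and a vertex has the least level of a chamber containing it. This gives (ii) and (iv).

Orient each chamber by increasing colours, and let $u$ be its coefficient in the subdivision of $\sum2^{-i}z_i$. A ridge lacking colour $j$ has the sign $(-1)^j$ in the boundary of every chamber containing it. So the sums in (iii) vanish. Both signs occur at any ridge of the first kind. □

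The folding follows a walk in $\mathbf Z^{k+1}$. For $m\ge1$, take a path with unit steps which starts at the origin and visits each point of $\{0,\dots,2^m-1\}^k$ once. Traverse it forwards and then backwards. Replace each point $(t_1,\dots,t_k)$ by $(-\sum t_j,t_1,\dots,t_k)$, and between any two consecutive points insert their coordinatewise maximum.

Concatenate these finite walks for $m=1,2,\dots$ into a sequence $P_0,P_1,\dots$. The indices of the $m$-th walk form an interval $L_m$, the $m$-th *block*. We record the properties needed:

- Each $P_i$ has coordinate sum $0$ or $1$. Consecutive points differ in at most one coordinate, and by at most 1.
- $P_i=0$ at both ends of each block, and $|L_m|\ge2^{km}$.
- Within $L_m$, the coordinates have modulus at most $k2^m$ and no point is visited more than four times.

For the last claim, note that an inserted point shares its last $k$ coordinates with one of its two neighbours.

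To a vertex of colour $j$ and level $i\in L_m$ we attach a label with five entries:

1. the *block* $m$;
2. the *position* $P_i(j)$, the $j$-th coordinate of $P_i$;
3. the vector $P_i$ modulo 5;
4. the number of earlier visits to $P_i$ within $L_m$;
5. a number in $\{1,\dots,q\}$ which identifies the vertex within its level.

At most $Q2^m$ labels are possible in the first $m$ blocks, where $Q$ depends only on $k$. Fix $n_0\ge0$ and identify the possible labels, in order of increasing block, with the letters $n_0,n_0+1,\dots$. Letters below $n_0$ are assigned block $0$.

Each chamber is now mapped to a point of $\mathbf N^{k+1}$. Let $J$ be the set of these points. A *face* of a point is obtained by deleting one coordinate and remembering which. Let $F$ be the set of faces of points of $J$, and $F_m$ the finite set of those which contain a letter of block $m$.

**Lemma 4.** (i) Distinct chambers have distinct images in $J$, and distinct ridges have distinct images in $F$.

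(ii) Let all faces of $x$ belong to $F$. Then $x\in J$ if and only if the positions of its letters have sum $0$ or $1$.

(iii) If all faces of $x$ belong to $F$, then either all its letters have the same block or all have position $0$.

Proof. The position vector of a chamber of level $i$ is $P_i$ or $P_{i-1}$, since these differ in at most one coordinate. This proves "only if" in (ii).

Now let $x$ consist of letters $\ge n_0$, with a position vector $\xi$ of sum $0$ or $1$. Suppose a ridge is mapped to a face of $x$. We claim that each vertex of the ridge is determined by its colour and by $x$.

Choose a chamber containing the ridge. Its position vector agrees with $\xi$ in $k$ coordinates and has sum $0$ or $1$, so it differs from $\xi$ by at most 1 in the remaining one. If the vertex has level $i$, it follows that $\|P_i-\xi\|_\infty\le2$. Thus $\xi$ and the third entry of the label determine $P_i$. The first and fourth entries then determine $i$, and the fifth determines the vertex.

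Applied to $x\in J$, the claim gives (i). For "if" in (ii), it shows that the $k+1$ ridges which are mapped to the faces of $x$ use only one vertex of each colour. As $k\ge2$, any two of these vertices lie in a common ridge. By Lemma 3 (i) they span a chamber.

For (iii), suppose the letters do not all have the same block. Each letter then lies in a common face with a letter of another block. The two corresponding vertices have consecutive levels in different blocks, and the walk is at $0$ at both levels. □

We identify chambers with points of $J$, and put $u=0$ outside $J$. By Lemmas 3 (iii) and 4 (i), all $k$-dimensional marginals of $u$ vanish.

Suppose a point of $J$ of level $i$ contains a letter $\ge n$, where $n\ge2n_0$. The block $m$ of this letter satisfies $Q2^m\ge n/2$, so that $i\ge2^{k(m-1)}-1\ge(n/4Q)^k-1$. Summing $q2^{-i}$ over these levels, we find

$$\sum_{x:\ \max_jx_j\ge n}|u(x)|=O(e^{-an^k}),\qquad a=(4Q)^{-k}\log2.\tag{5}$$

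The number $a$ depends only on $k$.

For a measure $\mu$ and a face $f$, write $\mu(f)$ for the mass of the points having this face. Let $R_m$ be the set of points which have one face in $F_m$ and another outside $F$.

**Lemma 5.** There are numbers $\delta_m>0$ with the following property. Let $\rho$ be a finite measure on $J$ and $\mu$ a finite measure on $\mathbf N^{k+1}$ such that, for all $m\ge1$,

$$|\mu(f)-\rho(f)|\le\delta_m\ \text{ for }f\in F_m,\qquad\mu(R_m)\le\delta_m.\tag{6}$$

Then there is a real number $T$ such that

$$\left|\frac{\mu(c)-\rho(c)}{u(c)}-T\right|\le2^{-i-1}\quad\text{for all }i\text{ and all }c\in J\text{ of level }i.\tag{7}$$

Proof. The constants implied by $O(\delta_m)$ will depend only on $k$ and $m$.

Let $s(x)$ be the sum of the positions of those letters of $x$ which have block $m$. Each term in the expansion of $s(s-1)$ involves at most two coordinates. Since $k\ge2$, we can write

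$$s(x)(s(x)-1)=\sum_{f\text{ face of }x}\psi(f),$$

where $\psi(f)=0$ unless $f$ contains a letter of block $m$. Let $\Psi(x)$ be the same sum restricted to $f\in F_m$. Then $\Psi$ is bounded, it vanishes at points with no face in $F_m$, and it equals $s(s-1)$ at points with all faces in $F$.

Let $E_m$ consist of the points outside $J$ which have all faces in $F$ and at least one in $F_m$. By Lemma 4, (ii) and (iii), we have $\Psi=0$ on $J$ and $\Psi\ge2$ on $E_m$. Therefore

$$2\mu(E_m)-\|\Psi\|_\infty\,\mu(R_m)\le\langle\Psi,\mu-\rho\rangle=\sum_{f\in F_m}\psi(f)\,[\mu(f)-\rho(f)],$$

and $\mu(E_m)=O(\delta_m)$.

Put $y=(\mu-\rho)/u$ on $J$. A point outside $J$ with a face in $F_m$ lies in $E_m\cup R_m$. Hence

$$\sum_{c\in J,\ f\text{ face of }c}u(c)\,y(c)=O(\delta_m);\quad f\in F_m.$$

For the two kinds of ridges in Lemma 3 (iv), the left side has modulus

$$2^{-i}\,|y(c)-y(c')|\qquad\text{and}\qquad2^{-i}\,\big|y(c)-\tfrac12y(c')-\tfrac12y(c'')\big|$$

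respectively, where $i$ is the level of $c$.

Let $\omega_i$ be the oscillation of $y$ on the union of levels $i$ and $i+1$. By Lemma 3 (iv), $\omega_i$ is at most a constant, depending on $k$ and $i$, times the largest $\delta_m$ for which $L_m$ meets $\{i-1,i,i+1\}$. Each $m$ occurs here for only finitely many $i$. So the $\delta_m$ can be chosen to ensure $\omega_i\le2^{-i-2}$ for all $i$. Then $y(c)$ has a limit $T$ as the level of $c$ tends to infinity, and (7) holds. □

## HEAVIER TAILS

Call two variables *adjacent* if they lie in a common member of $\Gamma$. A *hole of order $k$* in $\Gamma$ is a system of disjoint non-empty sets $V_0,\dots,V_k\subseteq V$ such that

- each $V_j$ is connected under adjacency;
- any $k$ of the sets are met by a common member of $\Gamma$;
- no member of $\Gamma$ meets all of them.

If $\Gamma$ consists of all $k$-subsets of $V$, any $k+1$ singletons form a hole of order $k$. If $\Gamma$ is the edge set of a graph, a cycle cut into three arcs is a hole of order 2.

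**Theorem 3.** Let $k\ge2$, let $a$ be as in (5), and let $\Gamma$ have a hole of order $k$. Then there is a $\Gamma$-model $C$ with $\tau(n)=O(e^{-an^k})$ such that

(a) $C$ contains a continuum of strictly positive distributions of product form;

(b) the optimal code $\kappa_C$ is not cost-stable.

Suppose further that the hole consists of singletons, and let $p_v$, $v\in V$, be any distributions of finite entropy with $\inf_n e^{an^k}p_v(n)>0$. Then there is also a $\Gamma$-model with these one-dimensional marginals for which (a) and (b) hold.

Proof. We treat the two assertions together, as the first and the second case.

We may assume that $V=\bigcup V_j$. Indeed, suppose a model has been constructed for the non-empty traces of $\Gamma$ on this union. Adjoin the other variables independently, with strictly positive distributions of the required kind. This preserves (a). By subadditivity of entropy, the new canonical distribution is obtained from the old one in the same way, so (b) is preserved too. In the second case we may then assume that $\Gamma$ consists of the $k$-subsets of $V=\{0,\dots,k\}$.

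Identify $\mathbf N^{k+1}$ with the set of points of $I$ which are constant on each $V_j$. As no member of $\Gamma$ meets all the $V_j$, we have $u_S=0$ for all $S\in\Gamma$.

*Construction of the model.* In the first case take $n_0=0$. In the second take $n_0>k$ so large that

$$p_j(\{n_0,n_0+1,\dots\})\le\tfrac12p_l(j)\quad\text{for all }j,l\in V.\tag{8}$$

For $c\in J$ of level $i$, put

$$\rho(c)=2^{-i}\ \text{ if }u(c)<0,\qquad\rho(c)=B\,4^{-i}\ \text{ if }u(c)>0.$$

Here, with $i(c)$ denoting the level of $c$, the constant $B\ge1$ is so large that

$$\sum_{c\in J}u^+(c)\log\frac{4^{i(c)+1}}{B}<0.\tag{9}$$

Next choose a strictly positive measure $\beta$ on $I$. Let $b_m$ be the $\beta$-mass of the points which contain a letter of block $\ge m$. We require

$$(r+1)\,b_{m-r}\le\delta_m;\quad m\ge1,\tag{10}$$

and that, for every $n$, the points containing a letter $\ge n$ have $\beta$-mass at most $e^{-an^k}$. This can be arranged because each point of the countable set $I$ enters only finitely many of the conditions. By (5), $\rho+\beta$ has tails $O(e^{-an^k})$.

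The model $C$ will be that of a distribution

$$\mu_0=\theta(\rho+\beta)+\lambda .$$

In the first case, $\lambda=0$ and $\theta$ is the normalizing constant.

In the second case, take $\theta>0$ so small that the $j$-th marginal of $\theta(\rho+\beta)$ is at most $p_j/2$ for every $j$. Subtract this marginal from $p_j$ and call the remainder $p_j'$. For each $j$ and each $n\ge n_0$, let $\lambda$ give mass $p_j'(n)$ to the point which has the letter $n$ in coordinate $j$ and the letter $j$ in all other coordinates. By (8), what is left of the $p_j'$ are non-negative measures on $\{0,\dots,n_0-1\}$. They have equal total mass, and we complete $\lambda$ by any coupling of them. Then $\mu_0$ has the marginals $p_j$.

*Verification of (6).* Call $x\in I$ *regular* if, for every $S\in\Gamma$, $x_S$ is the restriction of a point of $J$. By the first two properties of a hole, a regular point lies in $\mathbf N^{k+1}$ and has all its faces in $F$.

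For $f\in F$, fix $S(f)\in\Gamma$ meeting the $k$ sets $V_j$ which correspond to the coordinates of $f$. Let $[f]$ be the set of $x\in I$ which agree with $f$ on $S(f)$. Then $[f]\cap\mathbf N^{k+1}$ is the set of points with face $f$. Let $N_m$ be the set of irregular points in $\bigcup_{f\in F_m}[f]$.

We claim that for every $x\in N_m$ there is an $S\in\Gamma$ such that $(\rho+\lambda)_S(x_S)=0$ and $x_S$ contains a letter of block $\ge m-r$. Let $x\in[f]$ with $f\in F_m$, and recall that the blocks within a point of $J$ differ by at most 1.

In the first case, $V$ is connected under adjacency. Take a shortest chain $S(f)=S_0,S_1,\dots,S_h$ of successively intersecting members of $\Gamma$ such that $x_{S_h}$ is not the restriction of a point of $J$. Then $h<r$, and $x_{S_h}$ contains a letter of block $\ge m-h$.

In the second case, let $l$ be the coordinate missing from $f$. If $x_l\ge n_0$, take a face of $x$ outside $F$. It has at least two letters $\ge n_0$, so it has no $\lambda$-mass. If $x_l<n_0$, choose a coordinate $j$ with $j\ne l$ and $j\ne x_l$, and take a face which retains the coordinates $j$ and $l$. It is not in $F$, and it has no $\lambda$-mass since $x_j\ge n_0$ and $x_l\ne j$. Either face shares a letter with $f$. This proves the claim.

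Let $\mu\in C$. On the restrictions supplied by the claim, $\mu_S$ equals $\theta\beta_S$. Summing over $S$, we get

$$\mu(N_m)\le\theta\,r\,b_{m-r}.$$

For $f\in F_m$ we also have $\mu([f])=\mu_0([f])=\theta\rho(f)+\theta\beta([f])$, with $\beta([f])\le b_m$. Both $R_m$ and $[f]\setminus\mathbf N^{k+1}$ are contained in $N_m$. In view of (10), the restriction of $\mu/\theta$ to $\mathbf N^{k+1}$ satisfies (6).

Lemma 5 thus gives, for each $\mu\in C$, a number $T(\mu)$ such that

$$|y_\mu(c)-T(\mu)|\le2^{-i(c)-1},\qquad\text{where}\quad y_\mu(c)=\frac{\mu(c)/\theta-\rho(c)}{u(c)};\quad c\in J.\tag{11}$$

*Proof of (a).* By (11), $T$ is a uniform limit of continuous affine functions on $C$, and it is unchanged by moves. For $0\le t\le1$, the distribution $\mu_t=\mu_0+t\theta u$ belongs to $C$ and is strictly positive. Moreover $T(\mu_t)=T(\mu_0)+t$. The sets

$$C_t=\{\mu\in C\mid T(\mu)=T(\mu_0)+t\};\quad0\le t\le1,$$

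are pairwise disjoint, and Lemma 1 (iii) applies to each. Their canonical distributions are therefore strictly positive and balanced. By Lemma 1 (ii), they have product form.

*Proof of (b).* Let $\mu\in C$. Where $u(c)>0$, the inequality $\mu(c)\ge0$ reads $y_\mu(c)\ge-B2^{-i(c)}$. Such points occur at every level, so $T(\mu)\ge0$. By (11), $y_\mu(c)\ge-2^{-i(c)-1}$ on all of $J$. This gives

$$\mu(c)\ge\tfrac12\theta B\,4^{-i(c)}\ \text{ if }u(c)>0,\qquad\mu(c)\le2\theta\ \text{ if }u(c)<0.$$

Apply these bounds to $\mu_C$. By (2), $\kappa_C$ has finite cost under $\mu_0$ and $\mu_1$, so it is summable against $|u|$. Since $u^+$ and $u^-$ have the same total mass,

$$\langle\kappa_C,u\rangle\le\sum u^+(c)\log\frac{2\cdot4^{i(c)}}{\theta B}+\sum u^-(c)\log(2\theta)=\sum u^+(c)\log\frac{4^{i(c)+1}}{B}.$$

By (9) this is negative. Hence $\langle\kappa_C,\mu_1\rangle<\langle\kappa_C,\mu_0\rangle$. □

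The Poisson example of the first section is the second assertion with $k=2$ and three variables.

We can also say for which families no tail condition is needed. Recall that $\Gamma$ is *decomposable* if its adjacency graph is chordal and every clique lies in a member of $\Gamma$. By [1], the maximal members can then be ordered $S_1,S_2,\dots$ so that, for $j>1$, the set $U_j=S_j\cap(S_1\cup\dots\cup S_{j-1})$ lies in a single earlier member. We put $U_1=\emptyset$.

**Theorem 4.** If $\Gamma$ is decomposable, then in every $\Gamma$-model $\kappa_C$ is cost-stable and $\mu_C$ is the only member of product form. If $\Gamma$ is not decomposable, then (a) and (b) of Theorem 3 hold for some $\Gamma$-model with $\tau(n)=O(e^{-\alpha n^2})$, where $\alpha>0$.

Proof. Let $\Gamma$ be decomposable, and put

$$\nu(x)=\prod_j\mu_0(x_{S_j}\mid x_{U_j}),$$

where a factor with a null condition is read as $0$. Adjoining the sets $S_j$ one at a time shows that $\nu\in C$. The code of $\nu$ is a sum of non-negative functions of the $x_{S_j}$. It is thus cost-stable, and $\nu=\mu_C$.

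Now consider any member of $C$ of product form, written with maximal members only, and let $S_l$ be the last of these. The variables in $S_l\setminus U_l$ occur in one factor only. Their conditional distribution given all other variables therefore depends only on $x_{U_l}$, and so it is the last factor of $\nu$. Summing them out leaves a product form for the earlier sets. By induction the distribution is $\nu$.

If $\Gamma$ is not decomposable, there is either a clique contained in no member, or a chordless cycle of length at least 4. A minimal such clique has $k+1\ge3$ elements, which form a hole of order $k$. A chordless cycle, cut into three arcs, is a hole of order 2. Theorem 3 applies in both situations. □

Theorems 1 and 3 together show that the critical exponent is $k$ whenever $\Gamma$ has a hole of order $k\ge2$ and no member with more than $k$ elements. Besides the family of all $k$-subsets, this covers pairwise models on every graph with a cycle, where the exponent is 2. For other families the two theorems give only bounds. The constants $a$ and $\frac r2\log r$ are far apart, and we have not determined the best ones.

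It is instructive to compare Theorem 3 with the critical case in Theorem 11 of [12]. There, energy and entropy escape to infinity and no canonical distribution exists, but the optimal code remains cost-stable. In Theorem 3 the model is compact, and its canonical distribution is strictly positive and of product form. What appears at infinity is the quantity $T$, which the marginals leave undetermined and which no finite rearrangement of mass can change.

## REFERENCES

[1] C. Beeri, R. Fagin, D. Maier, M. Yannakakis: On the desirability of acyclic database schemes. Journal of the ACM *30* (1983), 479–513.

[2] M. W. Birch: Maximum likelihood in three-way contingency tables. Journal of the Royal Statistical Society B *25* (1963), 220–233.

[3] I. Csiszár: *I*-divergence geometry of probability distributions and minimization problems. Annals of Probability *3* (1975), 146–158.

[4] I. Csiszár, F. Matúš: Information projections revisited. IEEE Transactions on Information Theory *49* (2003), 1474–1490.

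[5] N. A. Gladkov, A. V. Kolesnikov, A. P. Zimin: The multistochastic Monge–Kantorovich problem. Journal of Mathematical Analysis and Applications *506* (2022), 125666; arXiv:2008.07926.

[6] I. J. Good: Maximum entropy for hypothesis formulation, especially for multidimensional contingency tables. Annals of Mathematical Statistics *34* (1963), 911–934.

[7] G. Kalai: Enumeration of Q-acyclic simplicial complexes. Israel Journal of Mathematics *45* (1983), 337–351.

[8] A. Newman: Small simplicial complexes with prescribed torsion in homology. Discrete and Computational Geometry *62* (2019), 433–460.

[9] M. Petrache: Cyclically monotone non-optimal *N*-marginal transport plans and Smirnov-type decompositions for *N*-flows. arXiv:1903.09817 (2019).

[10] A. Schrijver: Theory of Linear and Integer Programming. John Wiley, Chichester 1986.

[11] G. Simons: An unexpected expectation. Annals of Probability *5* (1977), 157–158.

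[12] F. Topsøe: Information theoretical optimization techniques. Kybernetika *15* (1979), 8–27.
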